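\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\rw}{\mathit{rw}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\AND}{\mathsf{AND}}
\newcommand{\OR}{\mathsf{OR}}

\title{On the Size of Decision Trees\\ for Classifiers with Few Relevant Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature is relevant for an instance when it occurs in at least one sufficient reason for that instance. Suppose that a Boolean classifier has at most $r$ relevant features for every instance. Can it be turned into a decision tree that tests about $r$ features per decision? Depth $r$ is enough for monotone classifiers, and a classical argument shows that depth $r^2$ is always enough. We prove that the quadratic bound is optimal up to logarithmic factors: for some such classifiers, every equivalent decision tree has depth $\Omega(r^2/\log^6 r)$, and even $2^{\Omega(r^2/\log^6 r)}$ leaves. We also show that approximation does not change the exponent. For a suitable classifier and distribution of instances, every tree with accuracy $51\%$ has $2^{r^{2-o(1)}}$ leaves and direct reasons of average length $r^{2-o(1)}$. By contrast, a classifier with at most $r$ relevant features per instance is always a polynomial of degree at most $r$, and has at most $4^r$ sufficient reasons over all instances.
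\end{abstract}

\section{Introduction}

A person who receives a decision from a classifier may first want to know which of her features had anything to do with it. Formal approaches to eXplainable AI give this question a precise meaning. A \emph{sufficient reason} for an instance is an irredundant subset of its features that forces the decision \cite{SCD18,DH20}. Since sufficient reasons can be very numerous, Audemard et al.\ \cite{ABBKLM21} summarize them by the \emph{relevant features}, those that occur in at least one of them (see also \cite{HIIM21}). The remaining features play no part in the answer to ``Why?''. They play none in the answer to ``Why not?'' either, because they occur in no contrastive explanation \cite{INAM20}.

Decision trees are a usual target for distilling a classifier into an intelligible model \cite{FH17}. A tree justifies each decision by a root-to-leaf path, the \emph{direct reason}, which may contain redundant features \cite{IIM20}. Audemard et al.\ start from a tree and compute the relevant features of an instance in polynomial time. In their experiments, these are typically a small part of the features used by the tree.

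In this paper, we go in the opposite direction. \emph{If no instance has more than $r$ relevant features, is there an equivalent decision tree of depth about $r$?} Such a tree would give direct reasons that are not much longer than the longest list of relevant features. The hypothesis is strong: for each instance, all the explanations of both types must fit together within $r$ features. Accordingly, the answer is positive for monotone classifiers. We show that it is also positive for every classifier if trees are replaced by polynomials, and depth by degree.

For trees, we prove that the answer is negative and we determine the right exponent. Depth $r^2$, hence $2^{r^2}$ leaves, is always enough. Some classifiers require $2^{\Omega(r^2/\log^6 r)}$ leaves (Proposition~\ref{prop:exact}). Moreover, $2^{r^{2-o(1)}}$ leaves can be needed just to beat random guessing by a constant margin (Proposition~\ref{prop:approx}). Thus a classifier whose decisions each involve few features may still resist distillation.

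The closest earlier results come from query complexity \cite{BW02}. The \emph{necessary} features of \cite{ABBKLM21}, which occur in every sufficient reason, are the sensitive bits of the instance. For them, our question is the sensitivity problem, and a polynomial bound follows from \cite{Huang19}. If one only assumes that each sufficient reason has at most $r$ literals, then depth $r^2$ is enough \cite{BI87}, and it is needed for the disjunction of $r$ variable-disjoint terms of length $r$. G\"o\"os, Pitassi and Watson \cite{GPW15} showed that depth can be nearly quadratic in the degree. Ambainis, Kokainis and Kothari \cite{AKK16} obtained depth $r^{2-o(1)}$, even for randomized trees, for functions whose instances can be partitioned into monochromatic subcubes fixing $r$ variables each.

These lower bounds do not answer our question. The parameters they control are at most the depth of a tree, whereas the number of relevant features can be exponential in the depth (Example~\ref{ex:complete}). In the other direction, our lower bounds imply nearly quadratic gaps for both the degree and the length of sufficient reasons. Our construction borrows from \cite{AKK16} the alternation of conjunctions, disjunctions and ``cheat sheets'' \cite{ABK16}. The new ingredient is a way of placing walls in the space of instances, so that no monochromatic subcube connects an instance to the features that must stay irrelevant for it.

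Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:upper} the upper bounds. Walls are the subject of Section~\ref{sec:walls}. They are used in Section~\ref{sec:lower} to obtain the lower bounds. Section~\ref{sec:conclusion} lists what remains open. All proofs are gathered in an appendix.

\section{Decision Trees, Sufficient Reasons and Relevant Features}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and logarithms are in base $2$. A \emph{classifier} is a function $f:\{0,1\}^n\to\{0,1\}$, and an \emph{instance} is an element $\vec x$ of its domain. A \emph{term} $t$ is a consistent conjunction of literals, also viewed as a set of literals, and $\Var(t)$ is its set of variables. It \emph{covers} the instances that satisfy it, and these form a \emph{subcube}. Two terms \emph{conflict} if one contains the negation of a literal of the other. A set of pairwise conflicting terms is \emph{orthogonal}. An \emph{implicant} of $f$ is a term that covers only instances with $f(\vec x)=1$. It is \emph{prime} if none of its proper subsets is an implicant.

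\begin{definition}[Decision Tree, Direct Reason]
A \emph{decision tree} $T$ is a binary tree with a variable at each internal node and a label $0$ or $1$ at each leaf, no variable being repeated along a path. An instance $\vec x$ goes left at a node if the variable is $0$ and right otherwise, and $T(\vec x)$ is the label it reaches. The term $t^T_{\vec x}$ that describes this path is the \emph{direct reason} for $\vec x$. The \emph{depth} of $T$ is the largest length $|t^T_{\vec x}|$.
\end{definition}

\begin{definition}[Sufficient Reason]
A \emph{sufficient reason} for $\vec x$ given $f$ is a prime implicant of $f$ or of $\neg f$ that covers $\vec x$.
\end{definition}

In other words, the sufficient reasons for $\vec x$ describe the maximal subcubes that contain $\vec x$ and on which $f$ is constant.

\begin{definition}[Relevant Feature, Relevance Width]
A literal is a \emph{relevant feature} for $\vec x$ given $f$ if it belongs to some sufficient reason for $\vec x$ given $f$. Let $\Rel(\vec x,f)$ be the set of these literals. The \emph{relevance width} of $f$ is
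$$\rw(f)=\max_{\vec x}|\Rel(\vec x,f)|.$$
\end{definition}

The set $\Rel(\vec x,f)$ is denoted $\Rel_s(\vec x,f)$ in \cite{ABBKLM21}. Its literals all agree with $\vec x$, so we identify them with their variables.

\begin{example}\label{ex:complete}
Consider the complete tree of depth $d$ whose internal nodes carry distinct variables, and whose lowest internal nodes each have a left $0$-leaf and a right $1$-leaf. Let $\vec x=(1,\dots,1)$. The variables at which the path to a given $0$-leaf turns left form a \emph{contrastive explanation} for $\vec x$, that is, a minimal set of features whose flip changes the decision. Every variable lies in such a set, and every member of a contrastive explanation is relevant \cite{INAM20}. So this tree has relevance width $2^d-1$.
\end{example}

\begin{example}\label{ex:wall}
Let $s=x_1+x_2+x_3$, and let $f$ be equal to $x_4$, $0$, $1$, $x_5$ when $s=0,1,2,3$, respectively. A subcube that contains instances with $s\le1$ and with $s\ge2$ contains instances with $s=1$ and with $s=2$, so $f$ is not constant on it. Hence $x_5$ is irrelevant when $s\le1$, and $x_4$ is irrelevant when $s\ge 2$. The two middle layers act as a wall between $x_4$ and $x_5$, and $\rw(f)\le4$ although $f$ depends on five variables.
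\end{example}

\section{Representing Classifiers with Few Relevant Features}\label{sec:upper}

\paragraph{Quadratic depth is always enough.}
Every prime implicant of $f$ or $\neg f$ is a sufficient reason for some instance, so it has at most $\rw(f)$ literals. The classical argument of \cite{BI87} therefore applies:

\begin{proposition}\label{prop:upper}
If $\rw(f)\le r$, then $f$ has a decision tree of depth at most $r^2$, hence with at most $2^{r^2}$ leaves.
\end{proposition}

\paragraph{Other representations avoid the square.}
Proposition~\ref{prop:upper} uses only the length of each sufficient reason. A bound on their union gives more:

\begin{proposition}\label{prop:linear}
Suppose that $\rw(f)\le r$.
\begin{enumerate}
\item[(a)] If $f$ is monotone, then it has a decision tree of depth at most $r$.
\item[(b)] $f$ coincides on $\{0,1\}^n$ with a real polynomial of degree at most $r$.
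\item[(c)] $f$ and $\neg f$ together have at most $4^r$ prime implicants.
\end{enumerate}
\end{proposition}

A Boolean function of degree $r$ depends on $O(2^r)$ variables \cite{CHS20}. So (b) also shows that a classifier that depends on $n$ variables has an instance with at least $\log n-O(1)$ relevant features.

\section{Hiding Features Behind Walls}\label{sec:walls}

The main obstacle to a lower bound already appears for a conjunction $f_1\wedge\dots\wedge f_p$ of classifiers over disjoint variables. To certify a negative decision, it is enough to certify the first false conjunct and the true ones before it. The separation in \cite{AKK16} relies on this saving. Relevance allows no such saving: when all the conjuncts are false, the sufficient reasons of each of them are sufficient reasons for the conjunction. We need a false conjunct to hide the later ones, as the wall of Example~\ref{ex:wall} hides $x_5$. Walls need room, so we first give each variable an integer range.

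\paragraph{Grids and screens.}
Fix a positive integer $L$. The \emph{grid} over a set $V$ of variables is $\{-L,\dots,L\}^V$. Its \emph{corners} are the points of $\{-L,L\}^V$. A \emph{box} is a product of nonempty integer intervals. For a term $t$ over $V$ and $h\in[L]$, let
$$t^{(h)}=\{\vec a : a_v\ge h \text{ if } v\in t, \text{ and } a_v\le -h \text{ if } \overline v\in t\}.$$
This box consists of the points that satisfy $t$ with margin $h$. We identify subsets of the grid with their indicator functions.

An \emph{edge along $v$} is a pair of points that differ by $1$ on $v$ and agree elsewhere. Its \emph{level} is the larger of the two absolute values taken by $v$. A function $\varphi$ from the grid to $\{0,1\}$ \emph{cuts} the edge if it differs at the two ends. So $\varphi$ is constant on a box if and only if it cuts no edge of that box. Note that $t^{(h)}$ cuts only edges of level $h$ along variables of $t$. If $t$ and $t'$ conflict, then $t^{(1)}$ and $t'^{(1)}$ are disjoint and no edge joins them.

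For a box $Q$ and $R\subseteq V$, let $Q[R]$ be the box that has the intervals of $Q$ on $R$ and the full range elsewhere. We call $R$ a \emph{support} of $\varphi$ at $\vec a$ if, whenever $\varphi$ is constant on a box $Q\ni\vec a$, it is constant on $Q[R]$. A superset of a support is a support. Supports play the role of sets that contain all the relevant features.

\begin{definition}[Screen]
Let $\cB$ be an orthogonal set of terms and $h\in[L]$. A function $\varphi$ from the grid to $\{0,1\}$ is a \emph{$(\rho,h)$-screen} for $\cB$ if:
\begin{enumerate}
\item[(S1)] $\varphi$ is $0$ on every corner and cuts no edge of level greater than $h$;
\item[(S2)] at every point, $\varphi$ has a support of size at most $\rho$;
\item[(S3)] for every $B\in\cB$, if $\varphi$ is constant on a box $Q$ that meets $B^{(h)}$, then $Q\subseteq B^{(1)}$.
\end{enumerate}
\end{definition}

By (S3) and orthogonality, the monochromatic boxes around a given point reach $B^{(h)}$ for at most one $B\in\cB$. A screen remains a screen when $\rho$ or $h\le L$ is increased, or when unused variables are added. Screens yield classifiers of small relevance width:

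\begin{proposition}\label{prop:encode}
Let $\cB$ be an orthogonal set of terms over $V$, of length at most $u$, that has a $(\rho,h)$-screen with $h<L$. Let $g$ be the disjunction of $\cB$. There is a classifier $f$ over the $4L|V|$ variables $y_{v,i},z_{v,i}$ ($v\in V$, $i\in[2L]$) such that:
\begin{enumerate}
\item[(a)] $\rw(f)\le 4L(\rho+u)$;
\item[(b)] for all $\vec y,\vec z\in\{0,1\}^V$, $f$ takes the value $g(\vec y\oplus\vec z)$ on the instance given by $y_{v,i}=y_v$ and $z_{v,i}=z_v$.
\end{enumerate}
\end{proposition}

\paragraph{Combining screens.}
Three operations are enough for our purpose.

\begin{proposition}\label{prop:screens}\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Look-up.)} Let $W$ be a nonempty set of variables. For each term $w$ with $\Var(w)=W$, let $C_w\supseteq w$ be a term of length at most $e$. For $0\le q\le L-4$, the set of all $C_w$ has an $(e,q+4)$-screen that depends only on the variables of these terms and cuts only edges of levels $q+1,\dots,q+4$.

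\item[(b)] \emph{(Nesting.)} Let $\varphi$ be a $(\rho,h)$-screen for $\cB$, whose terms have length at most $u$. Let $h+3\le h'\le L$. For each $B\in\cB$, let $\psi_B$ be a $(\rho',h')$-screen for a set $\cC_B$, where neither $\psi_B$ nor $\cC_B$ involves a variable of $B$. Then $\{B\wedge C: B\in\cB,\ C\in\cC_B\}$ has a $(u+\max(\rho,\rho'),\,h')$-screen. Every edge that this screen cuts is cut by $\varphi$ or by some $\psi_B$, or is an edge of level at most $h+3$ along a variable of a term of $\cB$.

\item[(c)] \emph{(Sum.)} For $j\in[p]$, let $\varphi_j$ be a $(\rho,h)$-screen for $\cB_j$. If $\bigcup_j\cB_j$ is orthogonal and no edge is cut by two of the $\varphi_j$, then $\varphi_1\oplus\dots\oplus\varphi_p$ is a $(p\rho,h)$-screen for $\bigcup_j\cB_j$.
\end{enumerate}
\end{proposition}

The key point is that (b) involves the maximum of $\rho$ and $\rho'$ rather than their sum. A wall around each term $B$ ensures that a point needs a support of the outer screen or of the inner one, but never both. Furthermore, a wall uses only three new levels, so walls can be nested many times in a small grid.

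\section{Building Classifiers That Resist Distillation}\label{sec:lower}

\paragraph{A recursive family of terms.}
Fix integers $\lambda,k\ge1$, and set
$$p=2^\lambda,\qquad m=2\lambda k,\qquad L=10kp.$$
The elements of $\{0,1\}^m$ are called \emph{tags}. There are $2^m=p^{2k}$ of them.

\begin{definition}[System]
A \emph{system} consists of a set of variables, an orthogonal set of \emph{accepting terms}, each carrying a tag, and a set of \emph{rejecting terms}, each conflicting with every accepting term.
\end{definition}

The system $S_0$ has a variable $v$ and $m$ further variables. For each tag $\tau$, it has one accepting term, with tag $\tau$, which states that $v=1$ and that the other variables spell $\tau$. Its only rejecting term is $\overline v$. From a system $S$ we derive two others.

\begin{itemize}
\item $\AND(S)$ uses $p$ variable-disjoint copies of $S$. Its accepting terms are the terms $B_1\wedge\dots\wedge B_p$, where $B_j$ is accepting in copy $j$. The tag of such a term is the bitwise exclusive or of the tags of the $B_j$. Its rejecting terms are those of all the copies.

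\item $\OR(S)$ uses $p$ variable-disjoint copies of $S$ and, for each $j\in[p]$ and each tag $\tau$, a \emph{register} $W_{j,\tau}$ of fresh variables. The assignments of $W_{j,\tau}$ are in bijection with the tuples $((Z_l)_{l\ne j},\sigma)$, where $Z_l$ is rejecting in copy $l$ and $\sigma$ is a tag. (The number of rejecting terms will always be a power of $2$.) For each $j$, each accepting term $B$ of copy $j$, with tag $\tau$, and each such tuple, the term
$$B\ \wedge\ \big[\,W_{j,\tau}\text{ encodes }((Z_l)_{l\ne j},\sigma)\,\big]\ \wedge\ \bigwedge_{l\neq j}Z_l$$
is accepting, with tag $\sigma$. The rejecting terms are the terms $Z_1\wedge\dots\wedge Z_p$, where $Z_l$ is rejecting in copy $l$.
\end{itemize}

Both are systems. In particular, two accepting terms of $\OR(S)$ with indices $j\ne j'$ conflict on copy $j$, and two with the same index $j$ conflict on copy $j$ or on their common register. We set
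$$S_{i+1}=\OR(\AND(S_i))\qquad(0\le i<k).$$

The registers are a form of the cheat sheets of \cite{ABK16,AKK16}. A register says where to find a proof that the other copies are not accepted, but a tree cannot locate the right register before it has learned a tag. An assignment may be covered by no term of either kind, so that only some negative assignments have to be given short certificates. This allows us to take $p$ as small as $2$.

\begin{proposition}\label{prop:systems}
$S_k$ has at most $6mp^{4k}$ variables. Its accepting terms have length at most $4mp^k$, and their set has an $(11mkp^{k+1},\,9kp)$-screen.
\end{proposition}

For a tree $T$ and a distribution $\mu$, let $P(T,\mu)=\Pr_{\vec x\sim\mu}[T(\vec x)=1]$, and let $c(T,\mu)=\mathbb E_{\vec x\sim\mu}|t^T_{\vec x}|$ be the average length of the direct reasons.

\begin{proposition}\label{prop:hard}
Let $g$ be the disjunction of the accepting terms of $S_k$.
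\begin{enumerate}
\item[(a)] Every decision tree for $g$ has depth at least $p^{2k}$.
\item[(b)] There are distributions $\nu_0$ on $g^{-1}(0)$ and $\nu_1$ on $g^{-1}(1)$ such that every decision tree $T$ satisfies
$$|P(T,\nu_1)-P(T,\nu_0)|\le (4/p)^{2k}\min\{c(T,\nu_0),c(T,\nu_1)\}.$$
\end{enumerate}
\end{proposition}

\paragraph{Quadratic depth can be necessary.}
Applying Proposition~\ref{prop:encode} to $S_k$ with $p=2$ shows that Proposition~\ref{prop:upper} is nearly optimal, for both depth and size:

\begin{proposition}\label{prop:exact}
For every large enough integer $r$, there is a classifier $f$ over at most $r^4$ variables such that $\rw(f)\le r$ and every decision tree for $f$ has $2^{\Omega(r^2/\log^6 r)}$ leaves. In particular, every such tree has depth $\Omega(r^2/\log^6 r)$.
\end{proposition}

By Proposition~\ref{prop:linear}(c), the table of all sufficient reasons of all instances of this classifier has at most $4^r$ entries. Every equivalent decision tree is superpolynomially larger than that table.

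\paragraph{Approximation does not change the exponent.}
A distilled tree is usually required to agree with the classifier only on most instances. A larger value of $p$ covers this case:

\begin{proposition}\label{prop:approx}
For every large enough integer $r$, there are a classifier $f$ over at most $r^4$ variables with $\rw(f)\le r$, and a distribution $\cD$ giving probability $1/2$ to each class, such that every decision tree $T$ with $s$ leaves satisfies
$$\Pr_{\vec x\sim\cD}[T(\vec x)=f(\vec x)]\ \le\ \frac12+\frac{2^{O(\sqrt{\log r})}}{r^2}\,\min\{\log s,\ c(T,\cD)\}.$$
\end{proposition}

Thus a tree with accuracy $51\%$ has $2^{r^{2-o(1)}}$ leaves, and its direct reasons have average length at least $r^{2-o(1)}$. In each of them, all but $r$ of the features belong to no sufficient reason for the instance given $f$.

\section{Conclusion}\label{sec:conclusion}

When every instance has at most $r$ relevant features, the optimal depth of a decision tree, like the logarithm of its optimal size, is $r^2$ up to logarithmic factors in the worst case. For trees, bounding the union of the sufficient reasons is therefore hardly more useful than bounding the length of each one. This is so even though the former bound makes the degree linear.

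Our classifiers are built for the purpose, and we make no claim about models learned from data. Three questions remain open. Can the factor $\log^6 r$ be removed from Proposition~\ref{prop:exact}? Can the loss in Proposition~\ref{prop:approx} be made polylogarithmic? And can the distribution $\cD$, which is far from uniform, be replaced by the uniform one?

\section*{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:upper}}
\begin{proof}
Let $g\mid\alpha$ denote the conditioning of a function $g$ by a term $\alpha$. Every prime implicant $t$ of $g\mid\alpha$ has the form $t'\setminus\alpha$ for a prime implicant $t'$ of $g$ that is consistent with $\alpha$: take any prime implicant $t'\subseteq t\wedge\alpha$. In particular, conditioning never increases the largest length of a prime implicant.

The tree works in rounds, starting with $g=f$. While $g$ is not constant, it chooses a prime implicant $t$ of $g$, tests its at most $r$ variables, and conditions $g$ by the answers. Every prime implicant of $\neg g$ conflicts with $t$, and so contains a tested variable. Hence each round reduces the largest length of a prime implicant of $\neg g$, unless $g$ becomes constant. After at most $r$ rounds, $g$ is constant.
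\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:linear}}
\begin{proof}
(a) All prime implicants of a monotone function cover $(1,\dots,1)$. Together they therefore involve at most $r$ variables, and $f$ depends on no other.

(b) View terms as $0/1$-valued functions. By inclusion--exclusion,
$$f=\sum_{A\neq\emptyset}(-1)^{|A|+1}\prod_{t\in A}t,$$
where $A$ ranges over sets of prime implicants of $f$. If a product is nonzero at some $\vec x$, then every $t\in A$ is a sufficient reason for $\vec x$. The product is then a term included in $\Rel(\vec x,f)$, so it has degree at most $r$.

(c) Each prime implicant of $f$ or $\neg f$ covers at least $2^{n-r}$ instances. Each instance $\vec x$ is covered by at most $2^r$ of them, since those are subsets of $\Rel(\vec x,f)$. Double counting gives the bound.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:encode}}
\begin{proof}
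Let $\varphi$ be the screen, $U=\bigcup_{B\in\cB}B^{(h+1)}$, and $\Phi=\varphi\oplus U$. We first show that $\Phi$ has a support of size at most $\rho+u$ at each point $\vec a$. Let $B_{\vec a}$ be the term of $\cB$ with $\vec a\in B_{\vec a}^{(1)}$, if there is one. Let $R$ consist of a support of $\varphi$ at $\vec a$ of size at most $\rho$, together with the variables of $B_{\vec a}$.

Suppose that $\Phi$ is constant on a box $Q\ni\vec a$. The functions $\varphi$ and $U$ cut edges of different levels, so both are constant on $Q$. Hence $\varphi$ is constant on $Q[R]$. By (S3), $Q[R]$ meets no $B^{(h+1)}$ with $B\ne B_{\vec a}$. On $Q[R]$, the function $U$ thus depends only on variables of $R$. These have the same ranges as in $Q$, so $U$ and $\Phi$ are constant on $Q[R]$.

Now define $f=\Phi(\vec a)$, where
$$a_v=-L+\sum_{i=1}^{2L}(y_{v,i}\oplus z_{v,i}).$$
This map sends every subcube onto a box. Let $\vec x$ be an instance with image $\vec a$, and let $R$ be the support found above. Let $t$ be a sufficient reason for $\vec x$, whose subcube has image $Q$. Delete from $t$ the literals over $y_{v,i},z_{v,i}$ for all $v\notin R$. The new subcube has image $Q[R]$, so $f$ is constant on it. Since $t$ is prime, no literal was deleted. All sufficient reasons for $\vec x$ thus lie within the same $4L|R|$ variables, which proves (a).

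The instance in (b) is sent to the corner with $a_v=L$ exactly when $y_v\oplus z_v=1$. There, $\varphi=0$ and $U=g(\vec y\oplus\vec z)$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:screens}}
\begin{proof}
Parts (a) and (c) rest on the following observation. If no edge is cut by two of some given functions, then their sum modulo $2$ cuts every edge that one of them cuts. So the sum is constant on a box if and only if each of the functions is.

\medskip\noindent\emph{(a)} Let
$$\psi=\bigoplus_w\Big(w^{(q+1)}\oplus w^{(q+2)}\oplus C_w^{(q+3)}\oplus C_w^{(q+4)}\Big).$$
At a corner the summands cancel in pairs, and only the stated levels are cut. This gives (S1). Two summands either have different levels or come from conflicting terms, so they cut no common edge. Hence, if $\psi$ is constant on a box $Q$, every summand is constant on $Q$. In particular, if $Q$ meets $C_w^{(q+4)}$, then it is included in it, which gives (S3).

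For (S2), take $R=\Var(C_w)$ if $\vec a\in w^{(1)}$ for some $w$, and $R=W$ otherwise. Let $\psi$ be constant on $Q\ni\vec a$. The summands that depend only on $R$ are constant on $Q[R]$. Every other summand comes from a term $C_{w'}$ with $\vec a\notin w'^{(1)}$. The summand $w'^{(q+1)}$ is then $0$ at $\vec a$, hence on $Q[R]$. So the two summands coming from $C_{w'}$ are $0$ on $Q[R]$ as well.

\medskip\noindent\emph{(b)} The boxes $B^{(1)}$, $B\in\cB$, are pairwise disjoint, so we may define
$$F(\vec a)=\begin{cases}
\psi_B(\vec a)&\text{if }\vec a\in B^{(h+3)}\text{ for some }B\in\cB,\\
1&\text{if }\vec a\in B^{(h+2)}\setminus B^{(h+3)}\text{ for some }B\in\cB,\\
0&\text{if }\vec a\in B^{(h+1)}\setminus B^{(h+2)}\text{ for some }B\in\cB,\\
\varphi(\vec a)&\text{otherwise.}
\end{cases}$$
The value of $F$ is determined by those of $\varphi$, of the $\psi_B$, and of the indicators $B^{(h+1)}$, $B^{(h+2)}$, $B^{(h+3)}$. This proves the claim about cut edges. Corners fall under the first or the last case, so (S1) holds.

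An edge that leaves $B^{(h+2)}$ has its inner end outside $B^{(h+3)}$ and its outer end inside $B^{(h+1)}$. So $F$ cuts it. Consequently:
\begin{quote}
$(\ast)$ For every $B\in\cB$, a box on which $F$ is constant is either included in $B^{(h+2)}$ or disjoint from it.
\end{quote}
We now prove (S2) at a point $\vec a$. In each of two cases we choose $R$ from $\vec a$ alone. Then $Q$ denotes an arbitrary box that contains $\vec a$ and on which $F$ has the constant value $\gamma=F(\vec a)$.

\smallskip\noindent\emph{Case 1: $\vec a\in B^{(h+2)}$ for some $B\in\cB$.}
Let $R$ be the union of $\Var(B)$ and a support of $\psi_B$ at $\vec a$ of size at most $\rho'$. By $(\ast)$, both $Q$ and $Q[R]$ are included in $B^{(h+2)}$. If $Q$ misses $B^{(h+3)}$, then so does $Q[R]$, and $F=1$ on $Q[R]$.

Otherwise, $\psi_B=\gamma$ on the nonempty box $Q\cap B^{(h+3)}$. Outside $\Var(B)$ this box has the same intervals as $Q$, and $\psi_B$ does not depend on $\Var(B)$. So $\psi_B=\gamma$ on $Q$, and hence on $Q[R]$. On $Q[R]$, the function $F$ now depends only on $\Var(B)$. These variables have the same ranges as in $Q$, so $F=\gamma$ on $Q[R]$.

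\smallskip\noindent\emph{Case 2: $\vec a$ lies in no $B^{(h+2)}$.}
Let $B_{\vec a}$ be the term of $\cB$ with $\vec a\in B_{\vec a}^{(1)}$, if there is one. Let $R$ consist of its variables and of a support of $\varphi$ at $\vec a$ of size at most $\rho$. By $(\ast)$, $Q$ misses every $B^{(h+2)}$. If $Q\subseteq B^{(h+1)}$ for some $B$, then $B=B_{\vec a}$ and $Q[R]\subseteq B^{(h+1)}\setminus B^{(h+2)}$, so $F=0$ on $Q[R]$.

Otherwise, we claim that $\varphi(\vec b)=\gamma$ for every $\vec b\in Q$. If $\vec b$ lies in no $B^{(h+1)}$, then $\varphi(\vec b)=F(\vec b)=\gamma$. Suppose that $\vec b\in B^{(h+1)}$. Since $Q\not\subseteq B^{(h+1)}$, some literal of $B$ fails to have margin $h+1$ somewhere in $Q$. By symmetry, assume that it is a positive literal $v$. The interval of $Q$ on $v$ contains $b_v\ge h+1$ and a value at most $h$, so it contains $h$. Let $\vec b'\in Q$ be obtained from $\vec b$ by setting $v$ to $h$. Then $\vec b'\in B^{(h)}\setminus B^{(h+1)}$. By orthogonality, $\vec b'$ falls under the last case in the definition of $F$, so $\varphi(\vec b')=\gamma$. The edges between $\vec b'$ and $\vec b$ have levels greater than $h$, so $\varphi(\vec b)=\gamma$ by (S1). This proves the claim.

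It follows that $\varphi=\gamma$ on $Q[R]$. This box contains $\vec a$, so by (S3) it meets no $B^{(h)}$ with $B\ne B_{\vec a}$. If $B_{\vec a}$ does not exist, then $F=\varphi=\gamma$ on $Q[R]$. If it exists, then $Q[R]$ misses $B_{\vec a}^{(h+2)}$ because $Q$ does. On $Q[R]$, the function $F$ thus depends only on $\Var(B_{\vec a})$, and it equals $\gamma$ as in Case 1. This proves (S2).

\smallskip
For (S3), let $F$ be constant on a box $Q$ that meets $(B\wedge C)^{(h')}$. Then $Q$ meets $B^{(h+3)}$, so $Q\subseteq B^{(h+2)}$ by $(\ast)$. As shown in Case 1, $\psi_B$ is constant on $Q$. Since $Q$ meets $C^{(h')}$, condition (S3) for $\psi_B$ gives $Q\subseteq C^{(1)}$. Hence $Q\subseteq(B\wedge C)^{(1)}$.

\medskip\noindent\emph{(c)} Condition (S1) is clear. If the sum is constant on a box, so is each $\varphi_j$. This gives (S3), and shows that a union of supports of the $\varphi_j$ at $\vec a$ is a support of the sum at $\vec a$.
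\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:systems}}
\begin{proof}
\emph{Lengths.} By induction on $i$, the system $\AND(S_i)$ has $p^{1+p+\dots+p^i}$ rejecting terms, each of length $p^i$. So each register introduced in $S_{i+1}$ has $\lambda(p^{i+1}-1)+m$ variables. An accepting term of $S_{i+1}$ therefore extends an accepting term of a copy of $\AND(S_i)$ by
$$e_i=\lambda(p^{i+1}-1)+m+(p-1)p^i\ \le\ 2\lambda p^{i+1}+m\ \le\ 2mp^{i+1}$$
literals. The length $u_i$ of the accepting terms of $S_i$ satisfies $u_0=m+1$ and $u_{i+1}=pu_i+e_i$. For $i\le k$, this gives
$$\frac{u_i}{p^i}\le m+1+2\lambda k+m\sum_{l\ge1}p^{-l}\le 4m.$$

\emph{Variables.} The number $N_i$ of variables of $S_i$ satisfies $N_0=m+1$ and $N_{i+1}\le p^2N_i+p2^me_i$. Hence
$$\frac{N_k}{p^{2k}}\le m+1+2m2^m\sum_{i\ge0}p^{-i}\le 6m2^m=6mp^{2k}.$$

\emph{Screens.} We construct a $(\rho_i,h_i)$-screen for the accepting terms of $S_i$, over the variables of $S_i$, where
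$$\rho_0=m+1,\qquad \rho_{i+1}=p(\rho_i+10mp^{i+1}),\qquad h_i=4+i(4p+6).$$
This is enough, because $\rho_k=p^k(m+1+10mkp)\le11mkp^{k+1}$ and $h_k\le9kp<L$. For $i=0$, use look-up with $q=0$.

Suppose that the screen for $S_i$ is built, and consider $\AND(S_i)$. Start with the screen of copy $p$, viewed as a $(\rho_i,h_i+3)$-screen. For $j=p-1,\dots,1$, apply nesting with $h=h_i$ and $h'=h_i+3$. Here $\varphi$ is the screen of copy $j$, and every $\psi_B$ is the screen already obtained for copies $j+1,\dots,p$. Each step adds $u_i$ to the bound on supports. We obtain a $(\rho_i+(p-1)u_i,\ h_i+3)$-screen for $\AND(S_i)$.

Now consider $S_{i+1}$, which contains $p$ copies of $\AND(S_i)$. Fix $j\in[p]$, and let $q_j=h_i+6+4(j-1)$. Let $B$ be an accepting term of copy $j$, with tag $\tau$. The accepting terms of $S_{i+1}$ that extend $B$ have the form $B\wedge C_w$, where $w$ ranges over the assignments of $W_{j,\tau}$. The term $C_w$ contains $w$, has length $e_i$, and involves no variable of copy $j$. Let $\psi_B$ be the look-up screen for these $C_w$, with $q=q_j$.

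Apply nesting to the screen of copy $j$ and these $\psi_B$, with $h=h_i+3$ and $h'=h_{i+1}\ge q_j+4$. This gives a screen $F_j$ for the accepting terms of index $j$, with supports of size at most
$$pu_i+\max\{\rho_i+(p-1)u_i,\ e_i\}\le\rho_i+2pu_i+e_i\le\rho_i+10mp^{i+1}.$$
An edge cut by $F_j$ either has level at most $h_i+6$ and runs along a variable of copy $j$, or has its level in $\{q_j+1,\dots,q_j+4\}$. These sets of edges are disjoint for distinct $j$. By Proposition~\ref{prop:screens}(c), $F_1\oplus\dots\oplus F_p$ is a $(\rho_{i+1},h_{i+1})$-screen for $S_{i+1}$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:hard}}
\begin{proof}
\emph{(a)} Call a system \emph{$D$-evasive} if an adversary can answer tests of distinct variables so that the following holds after any sequence of fewer than $D$ tests. The answers are consistent with some rejecting term and, for every tag, with some accepting term carrying that tag. A tree for the disjunction of the accepting terms then has depth at least $D$. The system $S_0$ is $1$-evasive. Let $S$ be $D$-evasive.

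For $\AND(S)$, the adversary plays its strategy separately in each copy. When a copy receives its $D$-th test, the adversary \emph{freezes} it: it chooses a full assignment of that copy that extends the previous $D-1$ answers and satisfies an accepting term, and answers according to this assignment from then on. After fewer than $pD$ tests, some copy $j$ is not frozen. It is consistent with a rejecting term. Moreover, every other copy is consistent with some accepting term, and in copy $j$ any tag can still be chosen. So every tag of $\AND(S)$ can be obtained, and $\AND(S)$ is $pD$-evasive.

For $\OR(S)$, assume that $pD\le2^m$. The adversary proceeds in the same way, except that it freezes copies with rejecting terms and answers $0$ on all registers. After fewer than $pD$ tests, each copy $l$ is consistent with a rejecting term $Z_l$, so the answers are consistent with a rejecting term of $\OR(S)$. Some copy $j$ is not frozen. As fewer than $2^m$ tests were made, some register $W_{j,\tau}$ is untouched. Copy $j$ is consistent with an accepting term of tag $\tau$, and $W_{j,\tau}$ can still encode $((Z_l)_{l\ne j},\sigma)$ for any $\sigma$. So $\OR(S)$ is $pD$-evasive.

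Since $2^m=p^{2k}$, it follows that $S_k$ is $p^{2k}$-evasive.

\medskip\noindent\emph{(b)} We use a hybrid argument, as in the composition result for conjunctions of \cite{GJPW17}. Call two distributions $\mu,\nu$ \emph{$D$-close} if every tree $T$ satisfies
$$|P(T,\mu)-P(T,\nu)|\le\min\{c(T,\mu),c(T,\nu)\}/D.$$

\begin{lemma}\label{lem:sym}
If $|P(T,\mu)-P(T,\nu)|\le c(T,\mu)/D$ for every tree $T$, then $\mu$ and $\nu$ are $(D/4)$-close.
\end{lemma}

\begin{proof}
Let $\delta(T)$ be the total variation distance between the distributions of the leaf of $T$ reached under $\mu$ and under $\nu$. By relabeling leaves, the hypothesis gives $\delta(T)\le c(T,\mu)/D$ for every $T$. Let $T'$ be $T$ truncated at depth $d=\lfloor D/2\rfloor$. Then
$$D\,\delta(T')\le c(T',\mu)\le c(T',\nu)+d\,\delta(T'),$$
so $\delta(T')\le2c(T,\nu)/D$. Now $\delta(T)$ is the sum, over the leaves $\ell$ of $T$, of the positive part of $\nu(\ell)-\mu(\ell)$. The leaves of depth at most $d$ contribute at most $\delta(T')$. By Markov's inequality, the others contribute at most $c(T,\nu)/(d+1)\le2c(T,\nu)/D$. Hence $|P(T,\mu)-P(T,\nu)|\le\delta(T)\le4c(T,\nu)/D$.
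\end{proof}

Call a system \emph{$D$-hard} if there are a distribution $\mu_\bot$ on assignments covered by rejecting terms and, for each tag $\tau$, a distribution $\mu_\tau$ on assignments covered by accepting terms of tag $\tau$, such that each $\mu_\tau$ is $D$-close to $\mu_\bot$. The system $S_0$ is $1$-hard, since a tree either is a leaf or always makes a test. Let $S$ be $D$-hard, with $D\le2^m$. We show that $\AND(S)$ and $\OR(S)$ are $(pD/4)$-hard.

\smallskip
For $\AND(S)$, define $\mu'_\tau$ by choosing tags $\tau_1,\dots,\tau_p$ uniformly subject to $\bigoplus_l\tau_l=\tau$, and then drawing each copy $l$ independently from $\mu_{\tau_l}$. Define $\mu'_\bot$ in the same way, except that one uniformly chosen copy $j$ is drawn from $\mu_\bot$. This distribution does not depend on $\tau$, because any $p-1$ of the tags are independent and uniform.

Fix $j$, the tags, and the assignments of the copies other than $j$. A tree $T$ then becomes a tree on copy $j$. Its acceptance probabilities under $\mu_{\tau_j}$ and $\mu_\bot$ differ by at most $1/D$ times its average number of tests under $\mu_{\tau_j}$. Let $c_j$ be the average number of tests that $T$ makes in copy $j$ under $\mu'_\tau$. Averaging gives
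$$|P(T,\mu'_\tau)-P(T,\mu'_\bot)|\le\frac1p\sum_{j=1}^p\frac{c_j}{D}=\frac{c(T,\mu'_\tau)}{pD},$$
and Lemma~\ref{lem:sym} applies.

\smallskip
For $\OR(S)$, let $\mu''_\bot$ draw all copies independently from $\mu_\bot$ and set all registers to $0$. To draw from $\mu''_\sigma$, first draw from $\mu''_\bot$ and choose $j$ and $\tau$ uniformly. Then redraw copy $j$ from $\mu_\tau$, and write $((Z_l)_{l\neq j},\sigma)$ in $W_{j,\tau}$, where $Z_l$ is the first rejecting term, in some fixed order, satisfied by copy $l$.

Fix $j$, $\tau$, and the copies other than $j$. Given $T$, condition it on these copies and on the value $0$ for all registers other than $W_{j,\tau}$. Then replace each node that tests a variable of $W_{j,\tau}$ by a $1$-leaf. The resulting tree $T^+$ on copy $j$ satisfies
$$P(T^+,\mu_\tau)\le P(T^+,\mu_\bot)+c(T^+,\mu_\bot)/D.$$
Under $\mu''_\sigma$, if $T$ outputs $1$, then so does $T^+$. Under $\mu''_\bot$, if $T^+$ outputs $1$, then $T$ outputs $1$ or tests $W_{j,\tau}$. Also, $T^+$ makes no more tests than $T$ makes in copy $j$. Let $c_{\mathrm{cop}}$ and $c_{\mathrm{reg}}$ be the average numbers of tests that $T$ makes under $\mu''_\bot$ in the $p$ copies and in the $p2^m$ new registers, respectively. Averaging gives
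$$P(T,\mu''_\sigma)-P(T,\mu''_\bot)\le\frac{c_{\mathrm{reg}}}{p2^m}+\frac{c_{\mathrm{cop}}}{pD}\le\frac{c(T,\mu''_\bot)}{pD}.$$
The same bound for the negation of $T$ controls the absolute value, and Lemma~\ref{lem:sym} applies again.

\smallskip
All values of $D$ in this induction are at most $p^{2k}=2^m$. So $S_k$ is $(p/4)^{2k}$-hard. Take $\nu_0=\mu_\bot$ and $\nu_1=\mu_\tau$ for any tag $\tau$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:exact}}
\begin{proof}
Let $g$ be the disjunction of the accepting terms of $S_k$, and let $f$ be the classifier given by Propositions~\ref{prop:encode} and~\ref{prop:systems}. Then
$$\rw(f)\le40kp\,(11mkp^{k+1}+4mp^k)\le r_{\lambda,k},\qquad\text{where } r_{\lambda,k}=1040\,\lambda k^3p^{k+2}.$$
The number of variables of $f$ is at most $40kp\cdot6mp^{4k}\le r_{\lambda,k}^4$.

Let $T$ be a tree for $f$ with $s$ leaves. Replace each $y_{v,i}$ by $y_v$ and each $z_{v,i}$ by $z_v$, and remove repeated tests. The resulting tree $T'$ has at most $s$ leaves and computes $g(\vec y\oplus\vec z)$.

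We use the standard conversion from size to depth for exclusive or (see \cite{Urquhart11}). To evaluate $g(\vec x)$, walk down $T'$. At the first test of a pair $\{y_v,z_v\}$, move to the child with fewer leaves, breaking ties in a fixed way. At the second test of a pair, test $x_v$ and follow the value that makes $y_v\oplus z_v=x_v$. The leaf reached is consistent with some $(\vec y,\vec z)$ such that $\vec y\oplus\vec z=\vec x$, so its label is $g(\vec x)$. Each first test at least halves the number of remaining leaves, so there are at most $\log s$ first tests. Second tests are no more numerous. Thus $g$ has a tree of depth at most $\log s$, and Proposition~\ref{prop:hard}(a) gives $\log s\ge p^{2k}$.

Take $\lambda=1$, and let $k$ be the largest integer with $r_{1,k}=4160\,k^32^k\le r$. Then $k\le\log r$ and $r<8320\,(k+1)^32^k$. Hence $\log s\ge4^k=\Omega(r^2/\log^6r)$. The depth of $T$ is at least $\log s$.
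\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:approx}}
\begin{proof}
We keep the notation of the previous proof. Take $\lambda=\lceil\sqrt{\log r}\,\rceil$, and let $k$ be the largest integer with $r_{\lambda,k}\le r$. For large $r$, we have $1\le k\le\sqrt{\log r}$ and $r<r_{\lambda,k+1}=p^k\,2^{O(\sqrt{\log r})}$. Hence
$$\varepsilon:=(4/p)^{2k}\le 2^{O(\sqrt{\log r})}/r^2 .$$
Let $\nu_0,\nu_1$ be given by Proposition~\ref{prop:hard}(b), and let $\nu=(\nu_0+\nu_1)/2$. To draw from $\cD$, draw $\vec x$ from $\nu$, draw $(\vec y,\vec z)$ uniformly subject to $\vec y\oplus\vec z=\vec x$, and set $y_{v,i}=y_v$ and $z_{v,i}=z_v$. On this instance $f$ equals $g(\vec x)$, so the two classes are equally likely.

Let $T$ be any tree with $s$ leaves, and derive $T'$ from it as before. Given one bit $\beta_v$ for each variable $v$ of $g$, define a tree $T_{\vec\beta}$ on $\vec x$ by walking down $T'$ as follows. At the first test of $\{y_v,z_v\}$, follow the value $\beta_v$. At the second, test $x_v$ and follow the value $\beta_v\oplus x_v$. For fixed $\vec x$ and uniform $\vec\beta$, the leaf reached has the same distribution as for a uniform pair $(\vec y,\vec z)$ with $\vec y\oplus\vec z=\vec x$. By Proposition~\ref{prop:hard}(b), the accuracy of $T$ under $\cD$ is therefore
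$$\frac12+\frac12\,\mathbb E_{\vec\beta}\big[P(T_{\vec\beta},\nu_1)-P(T_{\vec\beta},\nu_0)\big]\le\frac12+\frac\varepsilon2\,\mathbb E_{\vec\beta}\,c(T_{\vec\beta},\nu).$$

It remains to bound the last expectation. It is at most $c(T,\cD)$, since each test of $T_{\vec\beta}$ corresponds to a test on the matching path of $T$. For the other bound, fix $\vec x$. A leaf of $T'$ whose path contains $j$ first tests is reached with probability $2^{-j}$ or $0$. The expected number of first tests is thus the entropy of the leaf reached, which is at most $\log s$. The number of tests made by $T_{\vec\beta}$ is at most the number of first tests, so the expectation is also at most $\log s$.
\end{proof}

\end{document}
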